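# Quantile Risk Control by Padded Subsampling: The Price of Validity and a Phase Transition at $m=n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile risk control on a test batch asks for a bound, computed from $n$ calibration points, on the risk of $m$ test points. The bound should be valid in finite samples and close to that of an oracle who knows the distribution. The occupancy bound was proposed to meet both goals, but we show that its coverage can be arbitrarily close to zero. We then determine when the goals are compatible. For $m<n$ we introduce Padded Subsampling Risk Control (PSRC). Under exchangeability it is valid for every symmetric batch risk, at every confidence level $1-\delta$, and after tuning. For every quantile-based risk with a square-integrable weight, it matches the oracle bound at error level about $\delta^{(n+m)/(n-m)}$. We prove that no valid method has a better exponent, and that for $m\ge n$ no valid method can match the oracle at any fixed level for all such risks.

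## 1 Introduction

Conformal risk control [1, 2] tunes a black-box predictor so that its mean loss meets a target. Quantile risk control does the same for tail-sensitive measures such as conditional value-at-risk (CVaR). Methods based on confidence bands [3] are valid but conservative. Methods based on L-statistics [4] are sharp but only asymptotically valid.

Shi, Xi, Jing and Wei [5] ask for validity and tightness together, for all quantile-based risk measures. Their target is the risk realized on $m$ test points, and their benchmark is the true quantile of that risk. Their method, Occupancy-based Quantile Risk Control (OQRC), turns out not to be valid (Proposition 2.4). This reopens their question: *can a valid method track the oracle for every quantile-based risk and every distribution?*

In this work, we show that the answer depends on $\rho=\lim m/n$. Let $\gamma^*$ be the largest error level whose oracle bound can be matched by a method with error at most $\delta$. In the worst case over square-integrable weights, as $\delta\to0$,

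$$
\gamma^*=\delta^{\frac{1+\rho}{1-\rho}+o(1)}\quad\text{if }\rho<1,\qquad\qquad \gamma^*=0\quad\text{if }\rho\ge1 .
$$

For example, three calibration points per test point turn $\delta$ into about $\delta^2$. The method that attains this rate draws a calibration subsample of size $m$ and overwrites a few entries with worst-case values.

Our contributions are the following.

- **A valid method for arbitrary batch risks.** PSRC needs only $n>m$, whereas conformal prediction on disjoint calibration blocks needs $n\ge m(1/\delta-1)$. Its guarantee requires no smoothness, boundedness or additivity of the risk (Theorem 3.1).
- **The optimal price of validity.** PSRC satisfies a finite-sample oracle inequality (Theorem 3.4). The oracle level it reaches is optimal up to a power of $\log(1/\delta)$ (Theorem 4.2).
- **A phase transition.** For $\rho\ge1$, validity and tightness are incompatible for one fixed bounded weight. For $\rho>1$ they are incompatible even for a coherent risk measure (Theorem 4.2).

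## 2 Preliminaries

**Problem Setup.** Let $N=n+m$. The points $Z_{1:n}$ are used for calibration, and $Z_{n+1:N}$ form the test batch. A *batch risk* is a function $R:\mathcal Z^m\times\Lambda\to\mathbb R$, and $R_{\rm test}(\lambda)=R(Z_{n+1:N};\lambda)$. We take $\Lambda\subset\mathbb R$ countable and assume that all functions below are measurable.

**Assumption 2.1.** $Z_1,\dots,Z_N$ are exchangeable.

**Assumption 2.2.** $R(z;\lambda)$ is symmetric in the entries of $z$ and non-increasing in $\lambda$.

We want to select $\lambda$ so that $R_{\rm test}(\lambda)$ exceeds a target $\alpha$ with probability at most $\delta$. When $\lambda$ is fixed we omit it. As in [5], the benchmark is the *oracle bound*

$$
M^*_\gamma=\inf\{x:\mathbb P(R_{\rm test}>x)\le\gamma\}.
$$

**Quantile Risk Control.** In the main example, each data point is a non-increasing loss curve $\Lambda\to[0,1]$.

**Definition 2.3.** Let $\psi\ge0$ with $\int_0^1\psi=1$. The *quantile-based risk* of a batch whose losses have empirical CDF $\widehat F$ is

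$$
\int_0^1\psi(u)\widehat F^{-1}(u)\,du=\int_0^1G\bigl(1-\widehat F(x)\bigr)\,dx,\qquad G(s)=\int_{1-s}^1\psi .\tag{1}
$$

Our negative results use two fixed weights:

$$
\psi_0(1-s)=7\sum_{j\ge1}\mathbf 1\{8^{-j}\le s\le2\cdot8^{-j}\},\qquad
\psi_1(1-s)=\frac67\sum_{j\ge0}2^j\,\mathbf 1\{8^{-j-1}<s\le8^{-j}\}.
$$

The first is bounded and gives a mixture of VaR-Intervals. The second is square-integrable and gives a mixture of CVaRs, hence a coherent risk measure.

OQRC appends the value $1$ to the calibration losses and assigns these $n+1$ values a uniformly random vector of multiplicities summing to $m$. Its bound $R^{\rm OQRC}$ is the conditional $(1-\delta)$-quantile of the risk of this synthetic batch. The numbers of test losses between consecutive calibration losses do have this uniform law. However, the proof of Theorem 3.2 in [5] needs them to be uniform *given the calibration losses*, and the conclusion fails.

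**Proposition 2.4.** *Let $\psi=\psi_1$, $\delta\in(0,1)$ and $m/n\to\rho\in(0,\infty)$. For i.i.d. losses with law $F$,*

$$
\inf_F\mathbb P_F\bigl(R_{\rm test}\le R^{\rm OQRC}\bigr)\to0 .
$$

Appendix A contains the proofs.

## 3 Method

### 3.1 Upper Confidence Bound via Padded Subsampling

Let $m<n$. A calibration subsample of size $m$ has the same law as the test batch, but it cannot contain anything that the calibration set missed. We therefore define the *padded risk*

$$
R^{[k]}(z;\lambda)=\sup\{R(z';\lambda): z'\text{ differs from }z\text{ in at most }k\text{ entries}\}.
$$

For a quantile-based risk, padding replaces the $\min(k,m)$ smallest losses by $1$.

Fix $\kappa\in(m/n,1)$ and $\eta\in(0,1)$. Let $C$ be a uniform $m$-subset of $[n]$, and let $K$ satisfy $\mathbb P(K\ge k)=\kappa^k$ for $k\ge0$. They are independent of each other and of the data. The PSRC bound is

$$
R^+(\lambda)=\inf\bigl\{x:\mathbb P\bigl(R^{[K]}(Z_C;\lambda)>x\mid Z_{1:n}\bigr)\le\eta\bigr\}.
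$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $\delta\in(0,1)$ and*

$$
\eta=(\delta/4)^{\frac{\kappa n+m}{\kappa n-m}}.\tag{2}
$$

*Then $\mathbb P(R_{\rm test}(\lambda)>R^+(\lambda))\le\delta$ for every $\lambda$. Moreover, for every $\alpha$,*

$$
\mathbb P\bigl(\exists\lambda\in\Lambda:\ R^+(\lambda)\le\alpha<R_{\rm test}(\lambda)\bigr)\le\delta .\tag{3}
$$

*More generally, take any $p\in[\frac mN,\frac{\kappa}{1+\kappa})$, and put $t=\frac{p}{\kappa(1-p)}$ and $q=\mathbb P(\mathrm{Bin}(N,p)\ge m)$. For every $\eta\in(0,1)$, both probabilities are at most*

$$
\Delta(\eta)=q^{-1}(1+t)\,t^{-\frac t{1+t}}\,\eta^{\frac{1-t}{1+t}} .
$$

The theorem rests on an inequality for disjoint sets. Let $\mu$ be the uniform measure on the $m$-subsets of $[N]$.

**Proposition 3.2.** *Let $(B,C)$ be a uniform pair of disjoint $m$-subsets of $[N]$. With $t$ and $q$ as above, all nonempty families $\mathcal A,\mathcal B$ of $m$-subsets satisfy*

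$$
\mathbb E\Bigl[\mathbf 1\{B\in\mathcal B\}\max_{A\in\mathcal A}\kappa^{|A\setminus C|}\Bigr]\ \ge\ \bigl(q^{1+t}\mu(\mathcal A)\mu(\mathcal B)\bigr)^{\frac1{1-t}} .
$$

Informally, if many test batches are bad, then some of them have many nearly bad batches inside their own calibration sets.

### 3.2 Monte-Carlo Approach for PSRC

Draw $J$ independent copies of $(C,K)$, shared by all $\lambda$, where $j=\lfloor\eta(J+1)\rfloor\ge1$. Let $\widehat R^+(\lambda)$ be the $j$-th largest of the $J$ padded risks.

**Proposition 3.3.** *Theorem 3.1 holds unchanged with $\widehat R^+$ in place of $R^+$.*

### 3.3 Other theoretical results on PSRC

**Calibrating $\lambda$.** Select any $\lambda^*$ with $R^+(\lambda^*)\le\alpha$, and abstain if there is none. By (3), the probability of selecting a parameter with $R_{\rm test}(\lambda^*)>\alpha$ is at most $\delta$.

**Tightness of PSRC.** Fix $\lambda$. Let $M^{[k]}_\gamma$ be the oracle bound for the risk $R^{[k]}$. Let $c_m$ be the supremum of the change in $R$ caused by changing one entry.

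**Theorem 3.4.** *Let $k=\lfloor\log(2/\eta)/\log(1/\kappa)\rfloor$. Under Assumptions 2.1 and 2.2, for every $\gamma\in(0,1)$,*

$$
\mathbb P\bigl(R^+\le M^{[k]}_\gamma\bigr)\ge1-2\gamma/\eta,\qquad M^{[k]}_\gamma\le M^*_\gamma+kc_m .
$$

*For a quantile-based risk, $c_m\le\|\psi\|_\infty/m$, and $c_m=o(m^{-1/2})$ whenever $\psi\in L^2$.*

For a bounded weight and fixed $\kappa,\eta$, padding thus costs $O(1/m)$. No density is assumed, so discrete losses are covered.

## 4 Limits of Tight Risk Control

Let the losses be i.i.d. from a law $F$ on $[0,1]$, and let $m/n\to\rho\in(0,\infty)$. The test risk fluctuates on the scale $m^{-1/2}$, so we compare with the oracle on that scale.

**Definition 4.1.** A level $\gamma\in(0,1)$ is *attainable* for $(\psi,\delta)$ if there are possibly randomized bounds $U_n$, computed from the calibration losses, such that for every $\varepsilon>0$,

$$
\limsup_n\,\sup_F\mathbb P_F(R_{\rm test}>U_n)\le\delta,\qquad
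\liminf_n\,\inf_F\mathbb P_F\bigl(U_n\le M^*_\gamma+\varepsilon m^{-1/2}\bigr)\ge\tfrac12 .\tag{4}
$$

Let $\gamma^*_\psi$ be the supremum of the attainable levels, with $\sup\emptyset=0$.

The definition asks only for asymptotic validity, which makes the impossibility statements stronger. PSRC is valid at every sample size.

**Theorem 4.2.**

**(a)** *If $\rho<1$, then for every $\psi\in L^2$ and $\delta\in(0,1)$, PSRC gives*

$$
\gamma^*_\psi\ge\tfrac14(\delta/4)^{\frac{1+\rho}{1-\rho}} .
$$

**(b)** *If $\rho<1$, there is a constant $C_\rho$ such that, for all sufficiently small $\delta$,*

$$
\gamma^*_{\psi_0}\le C_\rho\bigl(\delta\log(1/\delta)\bigr)^{\frac{1+\rho}{1-\rho}} .
$$

**(c)** *If $\rho\ge1$ and $\delta<1/8$, then $\gamma^*_{\psi_0}=0$.*

**(d)** *If $\rho>1$ and $\delta<1/2$, then $\gamma^*_{\psi_1}=0$.*

Hence, for $\delta<1/8$, every square-integrable weight has an attainable level if and only if $\rho<1$. The main experiments of [5] use $m/n=2.5$ and $\delta=0.1$. At that ratio, no modification of OQRC can be both valid and uniformly tight over the whole class of risks.

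## 5 Discussion

**Regular risks.** Suppose the data are i.i.d., $\rho\in(0,1)$, $c_m=o(m^{-1/2})$, and

$$
R(Z_{1:m})=a_m+\frac1m\sum_{i\le m}\varphi(Z_i)+o_p(m^{-1/2}),
$$

where $\varphi(Z_1)$ has mean zero and variance $\sigma^2\in(0,\infty)$. The expansion also applies to $Z_C$, and padding adds at most $Kc_m$. For fixed $\kappa$ and $\eta$, the central limit theorem for sampling without replacement [6] gives

$$
R^+=a_m+\frac1n\sum_{i\le n}\varphi(Z_i)+z_\eta\,\sigma\sqrt{1/m-1/n}+o_p(m^{-1/2}),
$$

where $z_\eta$ is the upper normal quantile. The normal prediction bound with the same center has margin $z_\delta\sigma\sqrt{1/m+1/n}$. Since $z_\eta^2\sim2\log(1/\eta)$, under (2) the ratio of the margins tends to $1$ as $\delta\to0$ and then $\kappa\to1$. At high confidence, PSRC therefore loses nothing to first order on regular problems.

**Why padding is needed.** Take the mean of Bernoulli$(1/n)$ losses. With probability tending to $e^{-1}(1-e^{-\rho})$, all calibration losses vanish and some test loss does not. Unpadded subsampling then fails, however small $\eta$ is.

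## 6 Related Work

**Distribution-free inference for batches.** Gazin et al. [7] derive the joint law of test ranks. The closest valid method is that of Lee, Tchetgen Tchetgen and Dobriban [8]. It handles monotone functions of scalar scores for every $m$, by maximizing over a prespecified set of rank vectors. That paper also describes the block and full conformal baselines. We know of no oracle inequality for these methods that covers all the risks above when $m/n$ is fixed and $\delta$ is small. Subsampling itself is classical [9].

**Quantile risk control and Gaffke's bound.** For the mean and $m=\infty$, OQRC becomes Gaffke's bound. Vlassis and Thomas [10] proved its validity, and Ming et al. [11] its efficiency. Rodríguez [12] notes the dependence between occupancy counts and sample values, and gives a finite-population counterexample for the mean. Feldman, Giesecke and Weber [13] characterize the functionals for which a different guarantee, unconditional conformal risk control, holds.

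**Proof techniques.** Lemma A.1 is a reverse hypercontractive inequality, proved by Borell's scheme of a two-point estimate and tensorization [14, 15]. The usual unrestricted inequality is false for disjoint sets, since two families of positive measure may contain no disjoint pair. Padding supplies the Lipschitz condition that restores it. The passage between fixed-size and independently sampled sets is standard; see [16]. Discounting by Hamming distance comes from differential privacy [17]. The lower bounds adapt the sparse-mixture method [18] and the two-prior method for nonsmooth functionals [19].

## 7 Conclusion

Valid and uniformly tight control of all square-integrable quantile-based risks is possible exactly when $\lim m/n<1$. In that range PSRC attains the optimal exponent, and its validity extends to every symmetric batch risk.

**Limitation.** The optimality concerns the exponent. Our constants are not optimized, PSRC can be conservative for moderate $m$ and $\delta$, and we report no experiments. The impossibility results are uniform over distributions and use weights with infinitely many jumps. They do not exclude tight bounds for a single VaR or CVaR when $m\ge n$.

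## A Proofs

### A.1 Proof of Proposition 3.2

The range of $p$ gives $p<1/2$ and $t\in(0,1)$. Put each $i\in[N]$ independently into $S$ with probability $p$, into $S'$ with probability $p$, and into neither otherwise. Write $\|f\|=(\mathbb E f(S)^{1-t})^{1/(1-t)}$.

**Lemma A.1.** *Let $f>0$ and $g\ge0$ be functions on the subsets of $[N]$. Suppose that adding one element always changes $f$ by a factor in $[\kappa,1/\kappa]$. Then $\mathbb E f(S')g(S)\ge\|f\|\,\|g\|$.*

*Proof.* Let $r=p/(1-p)=\kappa t$.

**Step 1: A scalar inequality.** For $-1<u\le1/\kappa-1$, we claim that

$$
\Xi(u):=t(1-ru)^{1-1/t}+(1+u)^{1-t}-(1+t)-(1-t)(1+r)u\le0 .
$$

We have $\Xi(0)=0$ and

$$
\frac{\Xi'(u)}{1-t}=r\bigl[(1-ru)^{-1/t}-1\bigr]+\bigl[(1+u)^{-t}-1\bigr].
$$

For $u\le0$, convexity bounds this below by $(r^2/t-t)u\ge0$. For $u>0$, put $v=u/(1+u)\ge\kappa u$. Then

$$
(1+u)^{-t}=(1-v)^t\le1-tv\le1-ru .
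$$

So the second bracket is at most $-ru$ and the first is at most $u$. Thus $\Xi'(u)\le0$, which proves the claim.

**Step 2: The case $N=1$.** Normalize $\mathbb Ef(S)=1$ and put $u=f(S)-1$. Since $\max f\le\min f/\kappa\le1/\kappa$, Step 1 applies to $u$. If $S=\{1\}$, then $S'=\emptyset$. If $S=\emptyset$, then $S'=\{1\}$ with probability $r$. In both cases, using $\mathbb Eu=0$,

$$
\bar f:=\mathbb E[f(S')\mid S]=1-ru>0 .
$$

Let $y=\mathbb Ef^{1-t}$. Taking expectations in Step 1 and using the convexity of $y\mapsto y^{-1/t}$,

$$
\mathbb E\bar f^{\,1-1/t}\le1+(1-y)/t\le y^{-1/t}.
$$

Hölder's inequality now gives

$$
\mathbb Eg^{1-t}\le(\mathbb Eg\bar f)^{1-t}\bigl(\mathbb E\bar f^{\,1-1/t}\bigr)^t\le(\mathbb Eg\bar f)^{1-t}/y,
$$

which is the assertion.

**Step 3: Tensorization.** Let $\xi=\mathbf 1\{N\in S'\}$ and $\zeta=\mathbf 1\{N\in S\}$. Let $f_\xi$ and $g_\zeta$ be the restrictions obtained by fixing the last coordinate. By induction,

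$$
\mathbb E[f(S')g(S)\mid\xi,\zeta]\ge\|f_\xi\|\,\|g_\zeta\| .
$$

Since $\kappa f_0\le f_1\le f_0/\kappa$, the ratio $\|f_1\|/\|f_0\|$ lies in $[\kappa,1/\kappa]$. Apply Step 2 to $\xi\mapsto\|f_\xi\|$ and $\zeta\mapsto\|g_\zeta\|$. ∎

*Proof of the proposition.* Let $w(D)=\max_{A\in\mathcal A}\kappa^{|A\setminus D|}$, which is non-decreasing in $D$. Define $f$ and $g$ as follows.

- If $|D|<m$, let $f(D)=w(D)$ and $g(D)=0$.
- If $|D|\ge m$, let $f(D)$ and $g(D)$ be the averages of $w$ and $\mathbf 1_{\mathcal B}$ over the $m$-subsets of $D$.

The Lipschitz condition on $f$ is clear when $|D|<m$. When $|D|\ge m$ and $i\notin D$, draw a uniform $m$-subset of $D\cup\{i\}$. If it contains $i$, exchange $i$ for a uniform unused element of $D$. The result is a uniform $m$-subset of $D$, and $w$ has changed by a factor in $[\kappa,1/\kappa]$. So Lemma A.1 applies.

As $f,g\le1$, we have $\mathbb Ef^{1-t}\ge\mathbb Ef\ge q\mu(\mathcal A)$ and $\mathbb Eg^{1-t}\ge\mathbb Eg=q\mu(\mathcal B)$.

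On the event $|S|\ge m$, draw a uniform $m$-subset $B\subset S$. If $|S'|\ge m$, independently draw a uniform $m$-subset $C\subset S'$. Otherwise extend $S'$ uniformly to an $m$-subset $C$ of $[N]\setminus B$. By symmetry, $(B,C)$ is a uniform disjoint pair given $|S|\ge m$. In both cases $\mathbb E[w(C)\mid S,S',B]\ge f(S')$. Hence, for a uniform disjoint pair,

$$
q\,\mathbb E[\mathbf 1_{\mathcal B}(B)w(C)]\ge\mathbb Ef(S')g(S)\ge\bigl(q^2\mu(\mathcal A)\mu(\mathcal B)\bigr)^{\frac1{1-t}} .
$$

Divide by $q$. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.3

**Step 1: Ordering the failures.** The bound $R^+$ is symmetric in the calibration points. By exchangeability, it suffices to fix $z_1,\dots,z_N$ and let the test index set $B$ have law $\mu$.

Let $\mathcal F$ be the family of sets $B$ for which the event in (3) occurs, and assume $s=\mu(\mathcal F)>0$. For each $B\in\mathcal F$, choose a witness $\lambda_B$. List $\mathcal F$ as $B_1,\dots,B_M$ with non-increasing witnesses. Put

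$$
i=\lceil M/(1+t)\rceil,\qquad\mathcal A=\{B_1,\dots,B_i\},\qquad\mathcal B=\{B_i,\dots,B_M\}.
$$

Then $\mu(\mathcal A)\ge s/(1+t)$ and $\mu(\mathcal B)\ge st/(1+t)$.

**Step 2: Applying Proposition 3.2.** For $A\in\mathcal A$ and $B\in\mathcal B$, monotonicity gives

$$
R(z_A;\lambda_B)\ge R(z_A;\lambda_A)>\alpha .
$$

Thus $R^{[K]}(z_C;\lambda_B)>\alpha$ whenever $K\ge\min_{A\in\mathcal A}|A\setminus C|$. Given $C$, this condition has probability $w(C)$. The bound computed from $[N]\setminus B$ satisfies $R^+(\lambda_B)\le\alpha$, so $\mathbb E[w(C)\mid B]\le\eta$ for $B\in\mathcal B$. The left side of Proposition 3.2 is therefore at most $\eta\mu(\mathcal B)$, and

$$
\eta^{1-t}\ge q^{1+t}\mu(\mathcal A)\mu(\mathcal B)^t\ge t^t\Bigl(\frac{qs}{1+t}\Bigr)^{1+t}.
$$

This says $s\le\Delta(\eta)$.

**Step 3: The remaining assertions.** For a fixed $\lambda$, apply this bound with $\alpha=0$ to the risks $R(\cdot\,;\lambda)-x$, indexed by $x\in\mathbb Q$. This gives $\mathbb P(R_{\rm test}(\lambda)>R^+(\lambda))\le\Delta(\eta)$.

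Now take $p=m/N$, so that $t=m/(\kappa n)$. An integer mean of a binomial law is a median, so $q\ge1/2$. The factor $(1+t)t^{-t/(1+t)}$ is the exponential of a binary entropy, so it is at most $2$. Under (2), therefore, $\Delta(\eta)\le\delta$.

**Step 4: Monte Carlo.** Condition on all the data. The events $E_\lambda=\{R^{[K]}(Z_C;\lambda)>\alpha\}$ are nested. Let $E$ be their intersection over all $\lambda$ with $R_{\rm test}(\lambda)>\alpha$, and let $Q$ be its conditional probability. If $Q<u<1$, one of these $E_\lambda$ has conditional probability below $u$. So $\mathbb P(Q<u)\le\Delta(u)$ by Step 2.

The event in (3) for $\widehat R^+$ requires that fewer than $j$ draws fall in $E$. This has probability $\mathbb P(Q<V)$, where $V\sim\mathrm{Beta}(j,J+1-j)$ is independent of $Q$. Since $\Delta$ is concave and increasing,

$$
\mathbb P(Q<V)\le\mathbb E\Delta(V)\le\Delta\bigl(j/(J+1)\bigr)\le\Delta(\eta).
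$$

Step 3 applies as before. ∎

### A.3 Proof of Theorem 3.4

Let $V=\mathbb P(R^{[k]}(Z_C)>M^{[k]}_\gamma\mid Z_{1:n})$. Exchangeability gives $\mathbb EV\le\gamma$. Since $\mathbb P(K>k)=\kappa^{k+1}\le\eta/2$, the event $V\le\eta/2$ implies $R^+\le M^{[k]}_\gamma$. Markov's inequality gives the first assertion. The second follows from $R^{[k]}\le R+kc_m$.

Changing one loss changes the empirical quantile function by a function $D$ with $|D|\le1$ and $\int|D|\le1/m$. By Cauchy–Schwarz, for every $h>0$,

$$
c_m\le h/m+\|\psi\mathbf 1\{\psi>h\}\|_2\,m^{-1/2}.
$$

Take $h=\|\psi\|_\infty$ or $h=m^{1/4}$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: Part (a).** Fix $\kappa\in(\rho,1)$ and use (2). Then $k$ stays bounded. By Theorems 3.1 and 3.4, every $\gamma<\frac14(\delta/4)^{(\kappa+\rho)/(\kappa-\rho)}$ is attainable. Let $\kappa\uparrow1$.

**Step 2: A local model.** Put $g(y)=\max(y,0)$ for $\psi_0$, and $g(y)=\min(y,2y)$ for $\psi_1$. Choose $s_1>\dots>s_d$ from $\{8^{-j}:j\ge1\}$. For either weight there are $b_i>0$ with

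$$
G(s_i+y)=G(s_i)+b_i\,g(y)\qquad\text{for small }|y| .
$$

Let $\sigma_i^2=s_i(1-s_i)$. Define $0=x_0<\dots<x_d=1$ by $x_i-x_{i-1}=c/(b_i\sigma_i)$, where $c$ is a normalizing constant. For $\theta\in\mathbb R^d$ and large $m$, let $F_\theta$ be the law on these points that gives $[x_i,1]$ mass $s_i+\sigma_i\theta_i/\sqrt m$.

For a sample with tail frequencies $\hat s_i$, put $Y_i=\sqrt m(\hat s_i-s_i)/\sigma_i$. By (1), when $Y$ is bounded and $m$ is large, its risk is

$$
r_0+cm^{-1/2}\,T(Y),\qquad T(y)=\sum_{i\le d}g(y_i),\tag{5}
$$

for a constant $r_0$. Under $F_\theta$, the test vector $Y$ converges in law to $N(\theta,\Sigma)$. Here $\Sigma$ is a nonsingular correlation matrix with $0\le\Sigma_{ij}\le\sqrt{s_j/s_i}$ for $i<j$. Spreading out the $s_i$ makes $\Sigma$ arbitrarily close to $I$.

**Step 3: Reduction to a Gaussian test.** Let $W\sim N(0,I_d)$. Suppose $\gamma$ is attainable, and fix $d$, $x\in\mathbb R$ and $b>0$. We claim that there is $\phi:\mathbb R^d\to[0,1]$ such that $\beta(\theta)=\mathbb E\phi(\theta+\sqrt\rho\,W)$ satisfies, for every $\theta$,

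$$
\beta(\theta)\,\mathbb P\bigl(T(\theta+W)>x+b\bigr)\le\delta,\tag{6}
$$

$$
\mathbb P\bigl(T(\theta+W)\ge x\bigr)<\gamma\ \Longrightarrow\ \beta(\theta)\ge\tfrac12 .\tag{7}
$$

Let $\phi_n=\mathbf 1\{U_n\le r_0+c(x+b)/\sqrt m\}$, and let $Y^{\rm cal}$ be the vector $Y$ of the calibration sample. Under $F_0$, pass to a subsequence on which $(\phi_n,Y^{\rm cal})$ converges in law to some $(\phi_\infty,X)$. Then $X\sim N(0,\rho\Sigma)$. The multinomial log-likelihood ratio of $F_\theta^n$ to $F_0^n$ is

$$
\theta^\top(\rho\Sigma)^{-1}(Y^{\rm cal}-\theta/2)+o_p(1).
$$

Put $\phi(X)=\mathbb E[\phi_\infty\mid X]$. By Le Cam's third lemma [20, Theorem 6.6], $\mathbb E_\theta\phi_n$ converges to the mean of $\phi$ under $N(\theta,\rho\Sigma)$, for every $\theta$.

We first obtain (6) and (7) with $W\sim N(0,\Sigma)$. The first condition in (4), the independence of the test batch and (5) give (6). The hypothesis of (7) implies $M^*_\gamma\le r_0+cx/\sqrt m$ eventually. The second condition in (4), with $\varepsilon=cb$, then gives (7).

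Finally let $\Sigma\to I$, and take a weak-$*$ limit point of the tests in $L^\infty(\mathbb R^d)$. The Gaussian densities converge in $L^1$, so both statements pass to the limit.

**Step 4: One shifted coordinate.** Take $\psi_0$, and write $\bar\Phi=1-\Phi$ for the normal tail. Let $a,h>0$, and suppose some $\gamma>d\bar\Phi(a)$ is attainable. Use Step 3 with $x=b$, at $\theta^0=(-a,\dots,-a)$ and $\theta^j=\theta^0+he_j$. It gives

$$
\beta(\theta^0)\ge\tfrac12,\qquad\beta(\theta^j)\,\bar\Phi(a-h+2b)\le\delta .
$$

With $\nu=h/\sqrt\rho$, a change of measure gives

$$
\frac1d\sum_j\beta(\theta^j)=\mathbb E\bigl[L\,\phi(\theta^0+\sqrt\rho\,W)\bigr],\qquad L=\frac1d\sum_je^{\nu W_j-\nu^2/2}.
$$

For $\ell>0$, this is at least $\ell(\frac12-\mathbb P(L<\ell))$. Letting $b\downarrow0$,

$$
\delta\ge\ell\,\bigl(\tfrac12-\mathbb P(L<\ell)\bigr)\,\bar\Phi(a-h).\tag{8}
$$

**Step 5: Part (b).** For $a\ge1$, choose

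$$
d=\lceil2/\bar\Phi(\sqrt\rho\,a)\rceil,\qquad h=\frac{2\rho a}{1+\rho},\qquad\ell=d^{-1}e^{ha-h^2/(2\rho)} .
$$

Then $\mathbb P(L<\ell)\le\mathbb P(\max_jW_j<\sqrt\rho\,a)\le e^{-2}$. The Gaussian tail estimate $\bar\Phi(u)\asymp u^{-1}e^{-u^2/2}$ shows that the right side of (8) is at least

$$
\frac{c_1}{a^2}\exp\Bigl(-\frac{(h-\rho a)^2}{2\rho}-\frac{(a-h)^2}2\Bigr)=\frac{c_1}{a^2}\exp\Bigl(-\frac{(1-\rho)^2a^2}{2(1+\rho)}\Bigr).
$$

It also gives $d\bar\Phi(a)\le c_2e^{-(1-\rho)a^2/2}$. The positive constants $c_i$ depend only on $\rho$.

For small $\delta$, choose $a$ so that the last displayed exponential equals $c_3\delta\log(1/\delta)$, with $c_3\ge1$. Then $a^2\le\frac{2(1+\rho)}{(1-\rho)^2}\log(1/\delta)$, so (8) fails if $c_3$ is large enough. Hence

$$
\gamma^*_{\psi_0}\le d\bar\Phi(a)\le c_2\bigl(c_3\delta\log(1/\delta)\bigr)^{\frac{1+\rho}{1-\rho}} .
$$

**Step 6: Part (c).** Take $a=h=\sqrt{2\log d}$ and let $d\to\infty$. Then $d\bar\Phi(a)\to0$, so (8) eventually holds if any level is attainable. Also $\nu\le a$ and $\nu\to\infty$.

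Let $L'\le L$ retain only the summands with $W_j\le a$. Its mean is $\Phi(a-\nu)\ge1/2$. With $V\sim N(\nu,1)$,

$$
\operatorname{Var}L'\le\mathbb E\bigl[e^{\nu V-\nu^2/2-a^2/2};V\le a\bigr]\le\mathbb E\bigl[e^{-\nu(a-V)};V\le a\bigr]\le1/\nu\to0 .
$$

So $\mathbb P(L<\ell)\to0$ for each $\ell<1/2$, and (8) forces $\delta\ge1/8$.

**Step 7: Part (d).** Now $g(y)=(3y-|y|)/2$. Suppose $\gamma$ is attainable, and fix $\tau\in(0,1)$ and $\omega>0$. Take $d$ so large that

$$
\epsilon:=\tau d^{-1/2}e^{\omega^2\rho/(2(1+\rho))}\le\tfrac12 .
$$

Under the prior $\Pi_0$, the $\theta_i$ are i.i.d. $N(0,1)$. Under $\Pi_1$, they are i.i.d. with density $1+\epsilon(\cos\omega\theta_i-e^{-\omega^2/2})\in[0,2]$ relative to $N(0,1)$. Under $\Pi_0$, for $v>0$,

$$
\mathbb E\bigl[\cos\omega\theta_i\mid\theta_i+\sqrt v\,W_i=y\bigr]=e^{-\frac{\omega^2v}{2(1+v)}}\cos\frac{\omega y}{1+v}.\tag{9}
$$

Taking $v=\rho$, the two laws of one coordinate of $\theta+\sqrt\rho\,W$ have $\chi^2$-divergence at most $\tau^2/d$. The joint laws thus have divergence at most $e^{\tau^2}-1$, and

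$$
|\mathbb E_{\Pi_0}\beta-\mathbb E_{\Pi_1}\beta|\le\tfrac12\sqrt{e^{\tau^2}-1}\le\tau .\tag{10}
$$

Taking $v=1$ in (9), the mean of $T=T(\theta+W)$ under $\Pi_1$ minus its mean under $\Pi_0$ is $D\sqrt d$, where

$$
D=\tau\,e^{\frac{\omega^2}2\left(\frac\rho{1+\rho}-\frac12\right)}\operatorname{Cov}\bigl(g(V),\cos(\omega V/2)\bigr),\qquad V\sim N(0,2).
$$

Two integrations by parts give $\mathbb E[|V|\cos(\omega V/2)]\sim-4/(\sqrt\pi\,\omega^2)$ as $\omega\to\infty$. The covariance is therefore asymptotic to $2/(\sqrt\pi\,\omega^2)$. Since $\rho>1$, we get $D\to\infty$.

Under either prior, $\operatorname{Var}T\le16d$. For large $\omega$, take $b=D\sqrt d/3$ and $x=\mathbb E_{\Pi_0}T+b$. By Chebyshev's inequality, both $\mathbb P_{\Pi_0}(T\ge x)$ and $\mathbb P_{\Pi_1}(T\le x+b)$ are at most $144/D^2$. Then (7) with Markov's inequality, and (6), give

$$
\mathbb E_{\Pi_0}\beta\ge\frac12-\frac{72}{\gamma D^2},\qquad\mathbb E_{\Pi_1}\beta\le\delta+\frac{144}{D^2}.
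$$

Combine these with (10), and let $\omega\to\infty$ and then $\tau\to0$. This forces $\delta\ge1/2$. ∎

### A.5 Proof of Proposition 2.4

Use the law $F_0$ from Step 2 of Appendix A.4, with $\psi_1$. Uniform multiplicities are multinomial counts with $\mathrm{Dirichlet}(1,\dots,1)$ weights. The vector $Y$ of the synthetic batch is therefore a sum of a calibration error, a Dirichlet error and a multinomial error. Each is asymptotically centered normal given the preceding ones, with covariances $\rho\Sigma$, $\rho\Sigma$ and $\Sigma$. So $Y$ converges to $N(0,(1+2\rho)\Sigma)$ for the synthetic batch, and to $N(0,\Sigma)$ for the test batch.

The function $T$ is positively homogeneous, and $\mathbb Eg(W_1)=-1/\sqrt{2\pi}$. When $\Sigma=I$, the two limiting values of $T$ have variances $O(d)$ and means $-d\sqrt{(1+2\rho)/(2\pi)}$ and $-d/\sqrt{2\pi}$, respectively. Let $x$ be the midpoint of these means, and put $\alpha_m=r_0+cx/\sqrt m$.

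Given $\varepsilon>0$, take $d$ large and then $\Sigma$ close to $I$. By (5), for all large $n$, the synthetic risk exceeds $\alpha_m$ with probability at most $\varepsilon$, and $\mathbb P(R_{\rm test}\le\alpha_m)\le\varepsilon$. Markov's inequality gives $\mathbb P(R^{\rm OQRC}>\alpha_m)\le\varepsilon/\delta$. The coverage is thus at most $\varepsilon+\varepsilon/\delta$. ∎
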